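# The Complexity of Learning Boolean Circuits from Local Correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

A common explanation for the success of deep learning is that intermediate results of the target computation are correlated with the label, so the target can be recovered from the bottom up. Malach and Shalev-Shwartz proved this for tree-structured circuits under product and generative distributions, and asked about general circuits and distributions. We show that the principle fails in general, and we determine how much of it survives. We let every example carry a *probe*: an exact number to which each gate contributes an arbitrary function of its inputs and output. For circuits of size $s$ and depth $4\log s\le d\le s^{\Omega(1)}$, assuming subexponential hardness of the decisional Diffie–Hellman problem, predicting better than memorization takes time $s^{\Omega(d/\log d)}$. This holds for every input distribution and every probe of $s^{0.99}$ bits. Superpolynomial hardness holds even for AND/OR trees with known wiring, noisy inputs, and large, randomly perturbed correlations between all gates and the label. The exponent is optimal up to the factor $\log d$: with a suitable probe of $O(d^2\log s)$ bits, a layerwise gradient-based algorithm learns every circuit in time $s^{O(d)}$.

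## 1 Introduction and Motivation

Learning deep functions is hard in the worst case, yet deep networks are trained successfully every day. Malach and Shalev-Shwartz (2019) proposed a property of the data that might explain the difference: *local correlation*, meaning that each gate of the target circuit is correlated with the label.

To see why this is plausible, consider a parity computed by a hidden tree of XOR gates on uniform inputs. The label alone gives a gradient-based learner nothing to work with. Now add to its conditional mean a small multiple of every gate. The learner finds the first layer by testing products of two inputs, the second by testing products of two first-layer gates, and so on. The same plan seems available for any circuit. The next gate is always among quadratically many candidates, and if the multiples are random, no adversary can arrange for its signal to cancel. This suggests a robust form of the local correlation hypothesis:

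> Is every circuit learnable in polynomial time, once each of its gates makes a random, noticeable contribution to the label?

We show that the answer is no, under a standard cryptographic assumption. It remains no for circuits of logarithmic depth, under any input distribution that is too spread out to memorize. It remains no if the learner sees almost as many labels per example as the circuit has gates, and sees them without noise. It also remains no for the tree-structured circuits for which the hypothesis was first proposed.

The reason is that a gate can influence the label without being identifiable from it. Many parallel computations can hide one another in a short signal. We show how to keep them hidden from one layer to the next, while the number of cases that the learner must tell apart grows by a polynomial factor every $O(\log d)$ layers.

We also prove a nearly matching upper bound. For circuits of size $s$ and depth $\lceil4\log s\rceil$, the resulting picture is as follows, for any fixed $\zeta>0$. The first and last rows are standard.

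| Length of the probe | Time to learn, with the best probe of that length |
|---|---|
| none | $2^{s^{\Omega(1)}}$ |
| from $O(\log^3 s)$ to $s^{1-\zeta}$ bits | between $s^{\Omega(\log s/\log\log s)}$ and $s^{O(\log s)}$ |
| $s$ bits | $\mathrm{poly}(s)$ |

## 2 Related Work

**Hierarchical learning.** Malach and Shalev-Shwartz (2019) learn trees with known wiring, assuming local correlation together with a conditional independence property. Mossel (2016) and Ren, Dandi, Krzakala and Lee (2026) treat tree-structured generative models. Abbe et al. (2021) and Ren, Wang and Lee (2026) learn staircase functions, which are weighted sums of the gates of a parity circuit. There, distinct gates are orthogonal, which makes them identifiable. Allen-Zhu and Li (2023) learn deep quadratic networks under regularity conditions on the inputs and weights. Our lower bound shows that a signal from every gate cannot replace such structural assumptions.

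**Auxiliary labels.** Daniely (2026) learns arbitrary circuits in polynomial time when each example is labeled by random majorities of the gates in each layer. The number of labels per layer exceeds the width. Theorem 1 shows that it cannot be reduced to $\text{width}^{1-\zeta}$.

**Hardness of learning.** Logarithmic-depth circuits are hard to learn from their output alone (Kearns and Valiant, 1994; Naor and Reingold, 2004). Smoothing sometimes removes hardness (Kalai et al., 2009), although Daniely, Srebro and Vardi (2023) show that it does not for depth-three ReLU networks. Those networks have unbounded fan-in and no direct path from the first layer to the output. In our setting the fan-in is two and every gate feeds the label directly.

**Leakage-resilient cryptography.** Our lower bound borrows several ideas from this field. Dodis and Pietrzak (2010) and Faust et al. (2012) resist a fixed leakage function by reading the input in pieces, so that each secret state is used in only a few ways. Those constructions take a superlogarithmic number of sequential steps. We use lossy functions (Peikert and Waters, 2008; Freeman et al., 2010), in a jointly lossy form (Chakraborty et al., 2020). Reductions that know the secret key, and parallel copies that tolerate more leakage, appear in Naor and Segev (2009), Alwen et al. (2010) and Hazay et al. (2013). We combine these ideas into a deterministic, stateless circuit of logarithmic depth that tolerates nearly linear additive leakage on each of superpolynomially many evaluations. We know of no earlier hardness result for learning in this regime.

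**Convex layerwise training.** Our upper bound trains quadratic layers by convex programs, as do Daniely, Schain and Yehudai (2024). Its analysis differentiates the fit with respect to the labels, as in the study of degrees of freedom for the Lasso (Zou et al., 2007).

## 3 Problem Setting

Let $\mathcal X=\{\pm1\}^n$. We identify $\pm1$ with truth values or with elements of $\mathbb F_2$ as convenient, and $\log$ has base two. A circuit $C$ is a directed acyclic graph of *gates*. Each gate is an input, a constant, or a Boolean function of two earlier gates. The size counts all gates, and inputs and constants have depth zero. We write $g_v(x)$ for the value of gate $v$ and $h_C(x)$ for the output. The *pattern* $p_v(x)$ consists of the value of $v$ and the values of the gates feeding it.

**Definition.** A *$B$-bit probe* is a function
$$\Psi(x)=\sum_v\psi_v(p_v(x)),$$
where the $\psi_v$ take nonnegative integer values and $\sum_v\max\psi_v<2^B$. A *probed example* is a triple $(x,h_C(x),\Psi(x))$.

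One probe can carry many linear forms. Suppose we are given $k$ forms $\sum_v w_{cv}g_v(x)$, $c\in[k]$, with weights in $[-1,1]$ that are multiples of $2^{-b}$. Let $\psi_v$ hold $2^b(1+w_{cv}g_v)$ in its $c$-th block of binary digits. This packs all the forms into a probe of
$$k(b+\lceil\log s\rceil+2)\tag{1}$$
bits. So a learner with probed examples can simulate labels whose distribution depends on the gates through these forms. At the extreme, an $s$-bit probe can list all gate values, and then a consistent circuit can be found gate by gate.

For lower bounds, a *learner of size $T$* is a randomized Boolean circuit with at most $T$ gates. It reads $M\le T$ probed examples, with inputs $x_1,\dots,x_M$ drawn independently from a distribution $\mathcal D$, and a further point $x^*\sim\mathcal D$. It outputs a prediction $\hat y$. The learner may depend on $\mathcal D$, on the wiring, and on the functions $\psi_v$. An algorithm that trains and predicts in time $t$ gives a learner of size $\mathrm{poly}(t)$.

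## 4 Main Results

Some assumption is needed, since all circuits are learnable if $\mathrm P=\mathrm{NP}$. We use the decisional Diffie–Hellman (DDH) assumption.

**Assumption (DDH with security $\tau$).** For every large $\nu$ there are a $\nu$-bit prime $p=2q+1$, with $q$ prime, and a generator $\omega$ of the quadratic residues modulo $p$, with the following property. For uniform $a,b,c\in\mathbb Z_q$, no circuit of size $\tau(\nu)$ distinguishes $(\omega^a,\omega^b,\omega^{ab})$ from $(\omega^a,\omega^b,\omega^c)$ with advantage $1/\tau(\nu)$.

*Standard DDH* takes $\tau$ superpolynomial. *Subexponential DDH* takes $\tau(\nu)=2^{\nu^\gamma}$ for some $\gamma\in(0,1)$.

**Theorem 1.** *Fix $\zeta\in(0,1)$ and assume subexponential DDH. There is $c>0$ such that the following holds for all large $s$, all $n\le s^{1-\zeta}$ and all $4\log s\le d\le s^c$, with $T=s^{cd/\log d}$.*

*There is a random circuit $C$ with $n$ inputs, size at most $s$ and depth at most $d$, in which only the values of the constant gates are random. For every distribution $\mathcal D$ on $\mathcal X$, every probe of at most $s^{1-\zeta}$ bits, and every learner of size $T$, all fixed before $C$ is drawn,*
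$$\Pr[\hat y\ne h_C(x^*)]\ \ge\ \frac12\Pr\big[x^*\notin\{x_1,\dots,x_M\}\big]-\frac1T .$$
*Under standard DDH the same holds with $d=\lceil4\log s\rceil$ and $T=s^a$, for any constant $a$.*

The first term on the right is the error of memorizing the sample and guessing elsewhere. So no choice of input distribution, whether uniform, biased or generative, lets the learner exploit the probe.

We prove the theorem in Appendix A and outline the argument here. The circuit hashes its input to an address $(u_1,\dots,u_L)\in[N]^L$, where $N$ is a small power of $s$. It holds many short secret states, and in round $t$ it applies to each state a public map selected by $u_t$. The states have $\mathrm{poly}(d)$ bits and do not interact, so a round has depth $O(\log d)$. The output is a hash of all the final states.

Fix the address of the test point. By DDH we may replace every map that this address does not select by one that destroys part of the state, and nobody can notice, even knowing the secrets. Any other address follows the test address for a while and then branches off. Up to and including the branching round, its contributions to the probe come from a list of only $LN+1$ numbers. Afterwards they depend only on the part of the state that was not destroyed. So all the examples together reveal a bounded amount of information, and the test label remains unpredictable. The learner must wait for an address to repeat, and there are $N^L=s^{\Omega(d/\log d)}$ addresses.

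### 4.1 The Exponent is Nearly Optimal

**Theorem 2.** *Let $\varepsilon,\delta\in(0,1)$. For every circuit $C$ of size $s$ and depth $d\ge1$ there is a random probe of $O(d^2\log(s/\varepsilon\delta))$ bits with the following property. For every $\mathcal D$, Algorithm 1 uses $(s/\varepsilon\delta)^{O(d)}$ examples and arithmetic operations, and with probability at least $1-\delta$ returns a classifier of error at most $\varepsilon$.*

*The probe is affine in the gate values, and its distribution depends only on the depths of the gates. The algorithm is given neither the wiring nor the weights of the probe.*

We may assume that $C$ contains the constant $1$. Let $G_t$ be the set of gates of depth at most $t$. A *level-$t$ label* is specified by a uniform vector $w\in[-1/s,1/s]^{G_t}$, drawn once. On input $x$ it is a random $y\in\{\pm1\}$ with mean
$$F_w(x)=\sum_{v\in G_t}w_vg_v(x).$$
The probe supplies $3d$ such labels, with independent weight vectors.

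Write $\langle f,f'\rangle_\Omega=\mathbb E_{\mathcal D}[ff'\mathbf 1_\Omega]$, with seminorm $\|\cdot\|_\Omega$, and write $|\cdot|$ for the Euclidean norm. For a large absolute constant $K_0$, put
$$H=\frac{K_0s^2}{\varepsilon\delta},\qquad R_t=H^{8t+1},\qquad \alpha_t=H^{5(t-d)-2},\qquad \lambda_t=H^2\alpha_t .$$
Given features $\phi_t$ and a set $\Omega_t$, the *ridge fit* of $f$ is the function $a\cdot\phi_t$ that minimizes $\|f-a\cdot\phi_t\|^2_{\Omega_t}+(\alpha_t/R_t)|a|^2$.

**Algorithm 1 (layerwise training).** Every minimization is performed by projected stochastic gradient descent (SGD) on fresh examples. Set $\phi_0(x)=(1,x)/\sqrt{n+1}$ and $\Omega_0=\mathcal X$. For $t=0,\dots,d-1$:

1. *Filter.* Compute ridge fits of two unused level-$t$ labels. Let $\Omega'$ be the set of $x\in\Omega_t$ at which both lie in $[-3,3]$.

2. *Fit.* Take an unused level-$(t+1)$ label, with mean $F_w$. With $P_\pm=\phi_t^\top\Sigma_\pm\phi_t$, minimize over positive definite $\Sigma_+,\Sigma_-$
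$$\tfrac12\|F_w-P_++P_-\|_{\Omega'}^2+\lambda_t\langle P_++P_-,1\rangle_{\Omega'}+\frac{\lambda_t}{R_t}\sum_\pm\big(\operatorname{tr}(\Sigma_\pm-I)-\ln\det\Sigma_\pm\big).\tag{2}$$
Call the computed matrices $\hat\Sigma_\pm$.

3. *Add a layer.* For each sign, draw $J=\lceil K_0H^3R_t^3/\lambda_t\rceil$ vectors $u_i^\pm\sim\mathcal N(0,\hat\Sigma_\pm)$. Let $\phi_{t+1}$ have coordinates $(u_i^\pm\cdot\phi_t)^2/(H^2\sqrt J)$. Let $\Omega_{t+1}=\{x\in\Omega':|\phi_{t+1}(x)|\le1\}$.

Return the sign of the ridge fit of $h_C$ on $\phi_d$.

The proof is in Appendix B. The idea is that at the optimum of (2), the residual has little correlation with any next-level gate $g_v$, whatever the value of $w_v$. Hence the fit must move in the direction $g_v$ as $w_v$ varies. This places $g_v$ close to the span of the trained neurons, with controlled coefficients. An untrained layer would square the norm needed to express the gates, whereas a trained layer multiplies it by a polynomial.

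## 5 Hard Distributions that Satisfy LCA

We now turn to the setting of Malach and Shalev-Shwartz. The circuit is a complete binary tree whose leaves are $x_1,\dots,x_n$ in order. Their local correlation assumption (LCA) with parameter $\Delta$ requires, for every gate that influences the output,
$$|\mathbb E[y\,g_v(x)]|>|\mathbb E[y]|+\Delta .$$

### 5.1 Trees with Noisy Inputs

**Theorem 3.** *Fix $\zeta\in(0,1)$ and assume subexponential DDH. There is $c>0$ such that, for every large power of two $n$, there are a distribution $\mathcal D$ on $\mathcal X$ and a random complete AND/OR tree $C$ with these properties.*

1. *$\mathcal D$ is obtained from another distribution by flipping each coordinate independently with probability $1/128$.*
2. *For every outcome of $C$, with $y=h_C(x)$, all gates satisfy LCA with $\Delta=0.55$.*
3. *For every probe of at most $n^{1-\zeta}$ bits, every learner of size $T=n^{c\log n/\log\log n}$ errs with probability at least $1/16-o(1)$.*

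*Under standard DDH the same holds with $T=n^a$, for any constant $a$.*

Item 2 by itself is easy to arrange, by mixing a hard distribution with easy examples. One could then object that the correlations lie in an irrelevant part of the distribution. The probe answers this objection, because it lets us add correlations everywhere.

### 5.2 Random Local Correlations

Let $\eta=1/100$, and let $w$ assign a weight to each of the $s=2n-1$ gates, with $\|w\|_1\le\eta$. There are two natural ways to perturb the local correlations.

- **Perturbed labels.** Keep $x\sim\mathcal D$, and draw $y\in\{\pm1\}$ with mean $(1-\eta)h_C(x)+\sum_vw_vg_v(x)$.
- **Perturbed inputs.** Keep $y=h_C(x)$, and draw $x$ with probability proportional to $\mathcal D(x)\exp\big(y\sum_vw_vg_v(x)\big)$.

With randomly perturbed labels, each gate carries a signal beyond what any fixed set of features explains. This holds for every input distribution, including the hard part of a mixture.

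**Lemma 4.** *Fix a circuit, a distribution $\mathcal D$, a gate $v$ and a subspace $V\subseteq L^2(\mathcal D)$. Let $g^\perp$ be the component of $g_v$ orthogonal to $V$. Perturb the labels with $w$ uniform in $[-\eta/s,\eta/s]^s$. Then with probability at least $1-\delta$,*
$$|\mathbb E[y\,g^\perp(x)]|\ge\frac{\delta\eta}{s}\|g^\perp\|^2 .$$

These signals do not suffice for efficient learning.

**Corollary 5.** *In Theorem 3, draw $w$ from any distribution on $\{\|w\|_1\le\eta\}$, independently of $C$, and apply either perturbation. The result always satisfies LCA with $\Delta=1/2$. Yet, for some $c'>0$, every learner of size $n^{c'\log n/\log\log n}$ that receives perturbed examples mispredicts $h_C(x^*)$ with probability at least $1/17$. This holds even if the learner knows $w$. Under standard DDH it holds for learners of any fixed polynomial size.*

By averaging, every such learner fails on some fixed tree for a constant fraction of the perturbations. So the problem is hard in the sense of smoothed analysis.

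## 6 Discussion

Local correlation does not separate the distributions that are learnable in polynomial time from those that are not. This remains true when the correlations are large, random, and observed through many labels. What a short local signal can do, at best, is reduce the cost of learning to $s^{\tilde\Theta(d)}$. Polynomial-time guarantees for hierarchical learning therefore need an additional condition, such as conditional independence, orthogonality, or nearly as many labels as gates.

Our results have three limits. The lower bounds are conditional on DDH. A factor $\log d$ remains between the two exponents. Finally, the lower bound covers every probe, while the upper bound uses one that separates the layers. We do not know whether a single binary label with random local correlations allows quasi-polynomial learning of all circuits of logarithmic depth.

## Appendix A. Proof of Theorem 1

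We use the average min-entropy $\tilde H_\infty(X\mid Y)=-\log\mathbb E_Y\max_x\Pr[X=x\mid Y]$ and two facts from Dodis et al. (2008). Distances between random variables are total variation distances.

- **Chain rule.** If $Z$ takes at most $2^I$ values, then $\tilde H_\infty(X\mid Y,Z)\ge\tilde H_\infty(X\mid Y)-I$.
- **Leftover hashing.** Let $X$ be a bit string with $\tilde H_\infty(X\mid Y)\ge k$, and let $e$ be an independent uniform string. Then $(Y,e,\langle e,X\rangle\bmod2)$ is within distance $2^{-k/2}$ of $(Y,e,\text{independent uniform bit})$.

### A.1 The construction

The parameters are $\nu$, a number of rounds $L\le\nu$, a power of two $N$, and a number of states $m$. Take $p,q,\omega$ from the DDH assumption and put $\ell=L+2$. Represent $\mathbb Z_q$ by $\{1,\dots,q\}$.

Since $p\equiv3\pmod4$, the number $-1$ is not a quadratic residue. Hence $\mathrm{enc}(y)=\min(y,p-y)$ is a bijection from the quadratic residues to $\{1,\dots,q\}$. For $A\in\mathbb Z_q^{\ell\times\ell}$ define, coordinatewise,
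$$\Phi_A:\mathbb Z_q^\ell\to\mathbb Z_q^\ell,\qquad\Phi_A(z)=\mathrm{enc}(\omega^{Az}).$$
This map is a bijection when $A$ is invertible.

The *table* of $A$ lists $\omega^{2^bA_{ij}}$ for $i,j\in[\ell]$ and $0\le b<\nu$. Each coordinate of $\omega^{Az}$ is a product modulo $p$ of table entries selected by the bits of $z$. Iterated multiplication and division have circuits of logarithmic depth and polynomial size (Beame et al., 1986). So there is an absolute constant $K\ge1$ such that $\Phi_A(z)$ is computed from $z$ and the table by an AND/OR/NOT circuit of size $\nu^K$ and depth $K\log\nu$. We take $K$ large enough that the same bounds hold for an inner product of two $\ell\nu$-bit strings.

A *chain circuit* has the following parts.

1. **Address.** A circuit computes $u(x)=(u_1,\dots,u_L)\in[N]^L$.
2. **Selectors.** Constant gates hold the tables of independent uniform matrices $A_{t,a}$, for $t\in[L]$ and $a\in[N]$. The $t$-th selector outputs the table of $A_{t,u_t}$. All selectors work in parallel.
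3. **Keys.** Constant gates hold independent uniform states $z_0^1,\dots,z_0^m\in\mathbb Z_q^\ell$.
4. **Rounds.** Round $t$ computes $z_t^i=\Phi_{A_{t,u_t}}(z_{t-1}^i)$ for all $i\in[m]$.
5. **Hashes.** Constant gates hold independent uniform strings $e_1,\dots,e_m$, and the circuit computes $\beta_i(x)=\langle e_i,z_L^i\rangle\bmod2$.
6. **Top.** A circuit computes the output from $\beta(x)$ and $x$.

The address and top circuits will be specified in each application.

Fix an address $u^*$. The *lossy experiment* changes only the distribution of the matrices. For each $t$, draw $v_t\in\mathbb Z_q^\ell$ with first coordinate $1$ and the other coordinates uniform. For each $a\ne u_t^*$, set $A_{t,a}=r_{t,a}v_t^\top$ with $r_{t,a}$ uniform. The matrix $A_{t,u_t^*}$ remains uniform.

**Lemma 6.** *A circuit of size at most $\tau(\nu)-\mathrm{poly}(N\nu)$ that reads all the tables distinguishes the real experiment from the lossy one with advantage at most $LN\ell^2/\tau(\nu)$.*

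**Lemma 7.** *Fix the address circuit and a $B$-bit probe, and put $I=(LN+1)B$. In the lossy experiment, let $\beta^*\in\{0,1\}^m$ be the value of $\beta$ at address $u^*$. There is a random variable $Y$, determined by the random choices in parts 2–5, with these properties.*

1. *For every $x$ with $u(x)\ne u^*$, the pair $(h_C(x),\Psi(x))$ is determined by $x$, $Y$ and the top circuit.*
2. *$(Y,\beta^*)$ is within distance $(m+2L)/q$ of a pair $(Y',\beta')$ with $\tilde H_\infty(\beta'\mid Y')\ge m-I$.*

We first derive the theorem from these lemmas.

### A.2 Proof of the theorem

Let the address be $u(x)=Qx$ over $\mathbb F_2$, where $Q$ is a uniform $(L\log N)\times n$ matrix. Let the top circuit output $\langle e_0,\beta(x)\rangle\bmod2$ for a uniform $e_0\in\{0,1\}^m$. Both $Q$ and $e_0$ are held in constant gates.

*Size and depth.* Let $N$ be the largest power of two not exceeding $s^{\zeta/4}$, and let $m=\lceil s^{1-\zeta/2}\rceil$. We will choose $\nu$ and $L$ with
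$$L\le\nu\le s^{\zeta/(8K+8)},\qquad K(L+1)\log\nu\le d/2.\tag{3}$$
The size is $O(nL\log N+(N\log N+m)L\nu^K)$, which is at most $s$ for large $s$. The depth is at most
$$\log n+\log N+\log m+O(\log\log s)+K(L+1)\log\nu\le2\log s+d/2\le d .$$
Also $I\le2LNs^{1-\zeta}\le m/2$.

*Prediction.* The inputs are independent of $C$, so we may fix $x_1,\dots,x_M,x^*$. Suppose that $x^*$ differs from all the $x_j$. Except with probability $T/N^L$ over $Q$, we have $u(x_j)\ne u(x^*)$ for all $j$. Fix such a $Q$ and put $u^*=u(x^*)$.

In the lossy experiment, Lemma 7 shows that everything the learner reads is a function of $(Y,e_0)$. The string $e_0$ is independent of $(Y,\beta^*)$. By Lemma 7 and leftover hashing, the learner predicts $\langle e_0,\beta^*\rangle$ with probability at most
$$\tfrac12+(m+2L)/q+2^{-m/4}.$$

Now consider a test that receives the tables and chooses all the other constants itself, including the keys. It evaluates the circuit and the probe on the fixed inputs, runs the learner, and checks the prediction. After its random choices are fixed, this test is a circuit of size $T\cdot\mathrm{poly}(s)$. Provided $\tau(\nu)\ge T\cdot\mathrm{poly}(s)$, Lemma 6 applies. So in the real experiment the learner errs with probability at least
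$$\frac12-\left(\frac T{N^L}+\frac{LN\ell^2}{\tau(\nu)}+\frac{m+2L}q+2^{-m/4}\right).\tag{4}$$

*Subexponential DDH.* Take $\nu=\lceil d^{3/\gamma}\rceil$ and $L=\lfloor d/(2K\log\nu)\rfloor-1$, so that $L=\Theta(d/\log d)$. If $c$ is small enough, then $d\le s^c$ implies (3) and $m\ge d^3$, and moreover $T\le N^{L/3}$. Now $T\le2^{d^2}$ and $s\le2^d$, while $\tau(\nu)$, $q$ and $2^{m/4}$ are all $2^{\Omega(d^3)}$. So Lemma 6 applies, and each of the four terms in (4) is at most $1/(4T)$.

*Standard DDH.* Take a constant $L$ with $N^{L/3}\ge s^a$. Take $\nu=\lfloor s^{c_1}\rfloor$, with $c_1>0$ small enough for (3). Then $\tau(\nu)$, $q$ and $2^{m/4}$ are superpolynomial in $s$, and the same conclusion follows.

Averaging over the inputs proves the theorem. ∎

### A.3 Proofs of the lemmas

**Proof of Lemma 6.** For each $t$, stack the matrices $A_{t,a}$ with $a\ne u_t^*$. In both experiments the first column of the stack is a uniform vector $r$. An entry $(i,j)$ with $j\ge2$ is uniform in the real experiment and equals $r_i(v_t)_j$ in the lossy one. Change these entries one at a time. There are at most $LN\ell^2$ changes in total.

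To simulate one change from a DDH challenge $(\omega^a,\omega^b,\omega^c)$, implicitly set $r_i=a$ and $(v_t)_j=b$, and use $\omega^c$ for entry $(i,j)$. Choose all other exponents explicitly. Every entry changed earlier is a product of two factors, at least one of which is known, so its power of $\omega$ can be computed. Repeated squaring gives the tables. Each change therefore contributes at most $1/\tau(\nu)$ to the advantage. ∎

**Proof of Lemma 7.** Write $z_t^{*i}$ for the states at address $u^*$. We take $Y=(\Pi,\rho,Z)$, defined as follows.

- $\Pi$ consists of all the matrices, the vectors $v_t$ and $r_{t,a}$, and the strings $e_1,\dots,e_m$.
- $\rho$ consists of the values $\rho_t^i=v_t^\top z_{t-1}^{*i}\in\mathbb Z_q$, for $t\in[L]$ and $i\in[m]$.
- $Z$ consists of $LN+1$ partial sums of the probe. The number $Z_0$ is the contribution of the key gates. The number $Z_{t,a}$ is the contribution of the gates of round $t$ when that round receives the states $z_{t-1}^{*1},\dots,z_{t-1}^{*m}$ and the table of $A_{t,a}$.

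Every partial sum lies in $[0,2^B)$, so $Z$ takes at most $2^I$ values.

For item 1, let $u=u(x)\ne u^*$, and let $t$ be the first index with $u_t\ne u_t^*$. The patterns in the address circuit and the selectors are determined by $x$ and $\Pi$. For each $j\le t$, round $j$ receives the same states as it does at address $u^*$. So the keys and rounds $1,\dots,t$ contribute
$$Z_0+\sum_{j\le t}Z_{j,u_j}$$
to the probe. After round $t$ the states are
$$z_t^i=\mathrm{enc}\big(\omega^{\,r_{t,u_t}\rho_t^i}\big),$$
which are determined by $(\Pi,\rho)$. From them we obtain every pattern in the later rounds, the hashes and the top circuit. This gives both $h_C(x)$ and $\Psi(x)$.

For item 2, note that a uniform matrix over $\mathbb Z_q$ is singular with probability at most $1/(q-1)$. So all the matrices $A_{t,u_t^*}$ are invertible except with probability $2L/q$. Condition on the matrices and on the vectors $v_t,r_{t,a}$, and suppose that this event holds.

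The final states $z_L^{*i}$ are then independent and uniform in $\mathbb Z_q^\ell$. The vector $\rho^i=(\rho_t^i)_{t\in[L]}$ is a function of $z_L^{*i}$ and takes at most $q^L$ values. Hence
$$\tilde H_\infty(z_L^{*i}\mid\rho^i)\ge(\ell-L)\log q=2\log q .$$
By leftover hashing, replacing $\beta_i^*$ by an independent uniform bit changes the law of $(\rho^i,e_i,\beta_i^*)$ by at most $1/q$. These triples are independent over $i$. Removing the conditioning, $(\Pi,\rho,\beta^*)$ is within distance $(m+2L)/q$ of $(\Pi,\rho,\beta')$, where $\beta'$ is uniform and independent of $(\Pi,\rho)$.

Draw $Z'$ given $(\Pi,\rho,\beta')$ using the conditional law of $Z$ given $(\Pi,\rho,\beta^*)$, and give it a fixed value where that law is undefined. This does not increase the distance. Put $Y'=(\Pi,\rho,Z')$. The chain rule gives $\tilde H_\infty(\beta'\mid Y')\ge m-I$. ∎

## Appendix B. Proof of Theorem 2

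Call $(\phi_t,\Omega_t)$ *good* if $|\phi_t|\le1$ on $\Omega_t$ and every $v\in G_t$ has a vector $a$ with
$$|a|^2\le R_t,\qquad\|g_v-a\cdot\phi_t\|^2_{\Omega_t}\le\alpha_t .$$

**Lemma 8.** *Suppose that $(\phi_t,\Omega_t)$ is good and $t<d$. Round $t$ can be carried out with $H^{O(d)}$ examples and operations. With probability at least $1-8s/H$, the pair $(\phi_{t+1},\Omega_{t+1})$ is good and $\mathcal D(\Omega_t\setminus\Omega_{t+1})\le36/H$.*

**Proof of Theorem 2.** The pair $(\phi_0,\Omega_0)$ is good. By Lemma 8, except with probability $8sd/H$, the pair $(\phi_d,\Omega_d)$ is good and $\mathcal D(\Omega_d)\ge1-36d/H$.

The exact ridge fit of $h_C$ then has squared error at most $2\alpha_d$ on $\Omega_d$. As explained below, SGD finds it to pointwise accuracy $1/2$ on $\Omega_d$, except with probability $1/H$. The classification error is therefore at most $8\alpha_d+36d/H\le\varepsilon$. The total failure probability is at most $\delta/2$.

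To obtain a probe, round the weights of the $3d$ labels toward zero to multiples of $2^{-b}$, and pack the linear forms as in (1). The algorithm draws each random label from the corresponding form. It uses $H^{O(d)}$ labels in all, so for a suitable $b=O(d\log H)$ the rounding changes their joint law by at most $\delta/2$. The probe has $O(d^2\log H)$ bits. ∎

The rest of this section proves Lemma 8. We drop the subscript $t$ from $\phi,\Omega,R,\alpha,\lambda$, and put $\kappa=\lambda/R$. Note that $\kappa\le\lambda\le1$. Each weight vector is used in only one step, so it is independent of everything computed before that step.

We use the following bound (Rakhlin et al., 2012, Lemma 1). For a $\mu$-strongly convex objective on a closed convex set, with stochastic gradients of norm at most $G$, projected SGD with step sizes $1/(\mu j)$ has expected squared distance at most $4G^2/(\mu^2j)$ from the minimizer at step $j$. Unbiased gradients are available because $\mathbb E[y\mid x]=F_w(x)$.

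### B.1 Filtering

For $v\in G_t$, let $\hat g_v=a_v\cdot\phi$ be the exact ridge fit of $g_v$. The optimal ridge objective is at most $2\alpha$, and ridge fitting is a linear contraction. Hence
$$\|g_v-\hat g_v\|_\Omega^2\le2\alpha,\qquad|a_v|^2\le2R,\qquad\|\hat g_v\|_\Omega\le1 .$$
The ridge fit of a level-$t$ label is $\hat F_w=\sum_vw_v\hat g_v$. Since $\|w\|_1\le1$, it satisfies $\|F_w-\hat F_w\|_\Omega^2\le2\alpha$, and its coefficients lie in the ball of radius $\sqrt{2R}$. On that ball, $H^{O(d)}$ steps of SGD give coefficient error at most $1/2$, except with probability $1/H$. The pointwise error on $\Omega$ is then at most $1/2$. Assume this for both fits.

If $x$ is discarded, then $|\hat F_w(x)-F_w(x)|>1$ for one of the two labels. So $\mathcal D(\Omega\setminus\Omega')\le4\alpha$.

Also $\Omega'\subseteq\Omega^+$, where $\Omega^+$ is the set of $x\in\Omega$ at which both exact fits lie in $[-4,4]$. Fix $x\in\Omega$ and $b\in G_t$. Conditioning on all weights except $w_b$ shows that $|\hat F_w(x)|\le4$ has probability at most $4s/|\hat g_b(x)|$. The two weight vectors are independent, so
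$$\mathbb E\big[\hat g_b(x)^2\,\mathbf 1_{\Omega^+}(x)\big]\le16s^2 .$$
From $g_ag_b-\hat g_a\hat g_b=g_a(g_b-\hat g_b)+\hat g_b(g_a-\hat g_a)$ we obtain
$$\mathbb E\|g_ag_b-\hat g_a\hat g_b\|^2_{\Omega^+}\le4\alpha+64s^2\alpha\le68s^2\alpha .$$

By the Fourier expansion of a two-bit function, every $v\in G_{t+1}$ satisfies $g_v=\sum c_{ab}g_ag_b$, with $a,b\in G_t$ and $\sum|c_{ab}|\le2$. Put $q_v=\sum c_{ab}\hat g_a\hat g_b$. Its expected squared error on $\Omega^+$ is at most $272s^2\alpha\le H\alpha$. By Markov's inequality, except with probability $s/H$,
$$\|g_v-q_v\|^2_{\Omega'}\le H^2\alpha=\lambda\qquad\text{for all }v\in G_{t+1}.\tag{5}$$
Write each product as $\hat g_a\hat g_b=\big(\frac{\hat g_a+\hat g_b}2\big)^2-\big(\frac{\hat g_a-\hat g_b}2\big)^2$. This gives positive semidefinite matrices $Q_v^\pm$ with
$$q_v=\phi^\top(Q_v^+-Q_v^-)\phi,\qquad\operatorname{tr}(Q_v^++Q_v^-)\le4R,\qquad\langle\phi^\top(Q_v^++Q_v^-)\phi,1\rangle_{\Omega'}\le2.\tag{6}$$

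### B.2 Fitting

In this subsection all inner products are over $\Omega'$. The objective (2) is smooth, has a positive definite Hessian, and tends to infinity both at the boundary of its domain and at infinity. So it has a unique minimizer $\Sigma_\pm(w)$, which is smooth in $w$ by the implicit function theorem.

Since $\|w\|_1\le1$, the function $\sum_vw_vq_v$ is within $\sqrt\lambda$ of $F_w$, and it is represented by matrices $Q^\pm$ that satisfy the bounds in (6). At $\Sigma_\pm=I+Q^\pm$ the objective is at most $\lambda/2+4\lambda+4\kappa R\le9\lambda$. All three terms of (2) are nonnegative. So at the minimizer, with $r=F_w-P_++P_-$,
$$\|r\|^2\le18\lambda,\qquad\langle P_++P_-,1\rangle\le9,\qquad\Sigma_\pm\preceq20R\,I.\tag{7}$$
The last bound holds because every eigenvalue $\mu$ satisfies $\mu/2-1\le\mu-1-\ln\mu\le9R$.

Write $\Lambda[f]=\mathbb E[f\phi\phi^\top\mathbf 1_{\Omega'}]$. The optimality conditions are
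$$\kappa\Sigma_\pm^{-1}=\kappa I+\lambda\Lambda[1]\mp\Lambda[r].\tag{8}$$
Together with (7), they give $\Sigma_\pm\succeq(\kappa/7)I$. They also give $\pm\Lambda[r]\preceq\kappa I+\lambda\Lambda[1]$. By (6), for every $w$,
$$|\langle r,q_v\rangle|\le4\kappa R+2\lambda=6\lambda.\tag{9}$$

Fix $v\in G_{t+1}$, and let a dot denote the derivative in $w_v$. Differentiating (8) gives
$$\pm\Lambda[\dot r]=\kappa\Sigma_\pm^{-1}\dot\Sigma_\pm\Sigma_\pm^{-1}.$$
Put $E_\pm=\Sigma_\pm^{-1/2}\dot\Sigma_\pm\Sigma_\pm^{-1/2}$. Taking the trace against $\dot\Sigma_\pm$ gives $\langle\dot r,\pm\dot P_\pm\rangle=\kappa\|E_\pm\|_F^2$. Since $g_v=\dot r+\dot P_+-\dot P_-$, we arrive at the identity
$$X_v:=\langle\dot r,g_v\rangle=\|\dot r\|^2+\kappa\big(\|E_+\|_F^2+\|E_-\|_F^2\big).\tag{10}$$

The function $q_v$ does not depend on $w$. So by (9), the average of $\langle\dot r,q_v\rangle$ over $w_v\in[-1/s,1/s]$ is at most $6s\lambda$. By (5) and (10), $\langle\dot r,g_v-q_v\rangle\le X_v/2+\lambda/2$. Adding these bounds gives $\mathbb EX_v\le13s\lambda\le H\lambda$.

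By Markov's inequality, except with probability $s/H$, every $v\in G_{t+1}$ has $X_v\le H^2\lambda$. By (10) this implies
$$\|g_v-\dot P_++\dot P_-\|^2\le H^2\lambda,\qquad\|E_+\|_F^2+\|E_-\|_F^2\le H^2R.\tag{11}$$

We run SGD on the set $(\kappa/7)I\preceq\Sigma_\pm\preceq20R\,I$, which contains the minimizer. Projection onto this set clips eigenvalues. On it the objective is $\kappa/(20R)^2$-strongly convex, and both the dimension and the stochastic gradient norms are $H^{O(d)}$. So $H^{O(d)}$ steps give Frobenius error at most $\kappa/14$, except with probability $1/H$. In that case
$$\tfrac12\Sigma_\pm\preceq\hat\Sigma_\pm\preceq2\Sigma_\pm.\tag{12}$$

### B.3 Adding the layer

Fix $v$ and a sign, which we suppress. Write $u_i=\hat\Sigma^{1/2}\xi_i$ with $\xi_i$ standard Gaussian. Put
$$\hat E=\hat\Sigma^{-1/2}\dot\Sigma\hat\Sigma^{-1/2},\qquad\theta_i=\tfrac12\big(\xi_i^\top\hat E\xi_i-\operatorname{tr}\hat E\big).$$
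By (12), $\|\hat E\|_F\le2\|E\|_F$. The Gaussian moment formulas give
$$\mathbb E[\theta_i(u_i\cdot\phi)^2]=\phi^\top\dot\Sigma\phi=\dot P,\qquad\mathbb E\theta_i^2=\tfrac12\|\hat E\|_F^2,\qquad\mathbb E\theta_i^4=O(\|\hat E\|_F^4).$$
On $\Omega'$ the variance of $u_i\cdot\phi$ is at most $20R$. By Cauchy–Schwarz and (11), $\mathbb E[\theta_i^2(u_i\cdot\phi)^4]=O(H^2R^3)$.

Let $a$ be the vector with coordinates $\pm H^2\theta_i^\pm/\sqrt J$. Then $a\cdot\phi_{t+1}$ is an unbiased estimate of $\dot P_+-\dot P_-$. At each point of $\Omega'$ its variance is $O(H^2R^3/J)\le\lambda/H$. Also $\mathbb E|a|^2\le2H^6R$. By Markov's inequality and (11), except with probability $2s/H$, every $v\in G_{t+1}$ has a vector $a$ with
$$|a|^2\le2H^7R\le R_{t+1},\qquad\|g_v-a\cdot\phi_{t+1}\|^2_{\Omega'}\le2H^2\lambda+2\lambda\le\alpha_{t+1}.$$
Thus $(\phi_{t+1},\Omega_{t+1})$ is good.

Finally, (12) gives $\mathbb E|\phi_{t+1}(x)|\le2\sqrt3\,(P_+(x)+P_-(x))/H^2$. By (7), the expected mass of $\Omega'\setminus\Omega_{t+1}$ is at most $32/H^2$. So this mass is at most $32/H$, except with probability $1/H$.

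The round discards mass at most $4\alpha+32/H\le36/H$. Its failure probabilities sum to at most $(4s+4)/H\le8s/H$. This proves Lemma 8. ∎

## Appendix C. Proofs of Section 5

**Proof of Theorem 3.** We build a chain circuit and convert it to a tree.

*The chain circuit.* Let $N$ and $m$ be the largest powers of two not exceeding $n^{\zeta/8}$ and $n^{1-\zeta/2}$. The input consists of indicator vectors for $u_1,\dots,u_L\in[N]$ and for an index $i\in[m]$. The top circuit outputs $\beta_i$. The selectors and the top circuit are ORs of ANDs, of depths $1+\log N$ and $1+\log m$. We choose $\nu$ and $L$ so that
$$K(L+1)\log\nu\le(\zeta/4)\log n .$$
Under subexponential DDH, take $\nu=\lceil(\log n)^{3/\gamma}\rceil$ and the largest admissible $L$, which is $\Theta(\log n/\log\log n)$. Under standard DDH, take $L$ a large constant and $\nu$ a small power of $n$. In both cases we may assume $T\le N^{L/3}$ and $T\le2^{\log^2n}$, and both $\tau(\nu)$ and $q$ exceed $T$ times any fixed polynomial in $n$. The depth is at most $(1-\zeta/8)\log n+2$.

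*The tree.* Put $j=\lceil2\log\log n\rceil$ and perform three steps.

1. Push all negations to the inputs and constants, and unfold the circuit into an AND/OR tree. Pad it to a complete tree of depth $\log n-2j-1$ by repeatedly replacing a leaf with the AND of two copies of it.
2. Replace each input literal by the AND of two copies of it. Replace each constant by a gate with one true leaf and one false leaf. This gate is OR if the constant is true and AND otherwise. These are the only random gates of the tree.
3. Replace each leaf by a *decoder* on $4^j$ copies of it. The decoder is the $j$-fold composition of $(a\vee b)\wedge(c\vee d)$, as in Valiant (1984).

The result is a complete AND/OR tree with $n$ leaves. Each pair $(u,i)$ determines an assignment $\bar x(u,i)$ to the leaves, which does not depend on the constants. On this assignment the tree outputs $\beta_i$.

*The distribution.* Choose $\bar x$ to be all true with probability $7/16$ and all false with probability $7/16$. With the remaining probability $1/8$, let $\bar x=\bar x(u,i)$ for uniform $(u,i)$; call this the *hard component*. Obtain $x$ by flipping each coordinate independently with probability $1/128$. This gives item 1.

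If the inputs to one decoder block err independently with probability at most $e$, then its OR gates err with probability at most $2e$, and its output with probability at most $4e^2$. So every leaf and every decoder gate errs with probability at most $1/64$. The output of a decoder errs with probability at most $32^{-2^j}\le2^{-5\log^2n}$.

On the all-true and all-false assignments, every gate equals the output. Therefore, for every gate $v$,
$$\mathbb E[yg_v]\ge\tfrac78\cdot\tfrac{31}{32}-\tfrac18-o(1)>0.72,\qquad|\mathbb Ey|\le\tfrac18+o(1).$$
This gives item 2.

*Hardness.* With probability $1-o(1)$, all decoders are correct on the sample and on the test point. On this event the probe splits into two parts. The part from the leaves and decoders is a known function of $x$. The remaining part equals its value on $\bar x$.

On the all-true and all-false assignments, that value is known. On $\bar x(u,i)$, the pattern at each gate above the decoders is a fixed function of the pattern at one gate of the chain circuit. Grouping terms, the remaining part is a probe of the chain circuit, with the same bit length $B\le n^{1-\zeta}$. So probed examples for the tree can be simulated from probed examples for the chain circuit, at cost $\mathrm{poly}(n)$ each and with total error $o(1)$.

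Condition on the test point coming from the hard component, with parameters $(u^*,i^*)$. Except with probability $T/N^L=o(1)$, no training example has address $u^*$. Fix the training inputs and such a $u^*$, leaving $i^*$ uniform. As in Appendix A.2, Lemma 6 lets us pass to the lossy experiment at cost $o(1)$. There the simulated learner sees only a function of $(Y,i^*)$ and independent noise. At a further cost $o(1)$, replace $(Y,\beta^*)$ by the pair $(Y',\beta')$ of Lemma 7.

Conditional Shannon entropy, denoted $\mathsf H$, is subadditive and is at least the average min-entropy. So
$$\mathsf H(\beta'_{i^*}\mid Y',i^*)\ge1-I/m,\qquad I/m=O(Ln^{-3\zeta/8})=o(1).$$
By Fano's inequality, the learner errs with probability at least $1/2-o(1)$. The hard component has weight $1/8$, which gives item 3. ∎

**Proof of Lemma 4.** Condition on all weights except $w_v$. Then $\mathbb E[yg^\perp]$ is an affine function of $w_v$ with slope $\mathbb E[g_vg^\perp]=\|g^\perp\|^2$. The claimed inequality fails only on an interval of length at most $2\delta\eta/s$, which has probability at most $\delta$. ∎

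**Proof of Corollary 5.** Perturbing the labels changes $\mathbb E[y\mid x]$ by at most $2\eta$. Perturbing the inputs multiplies each probability by a factor in $[e^{-2\eta},e^{2\eta}]$. In either case $\mathbb E[yg_v]$ and $\mathbb Ey$ each change by less than $0.021$. So LCA holds with $\Delta=1/2$.

Fix $w$, and round its entries toward zero to multiples of $2^{-b}$, where $b=\lceil\log^3n\rceil$. By (1), a probe of $O(\log^3n)$ bits gives $S(x)=\sum_vw_vg_v(x)$ to accuracy $s2^{-b}$.

To simulate perturbed labels, draw $y$ with mean $(1-\eta)h_C(x)+S(x)$. To simulate perturbed inputs, accept each example with probability $\exp(h_C(x)S(x)-\eta)\in[e^{-2\eta},1]$, allowing $b$ attempts for each required example. Either simulation multiplies the size of the learner by at most $\mathrm{poly}(n)$ and has total variation error $o(1)$.

For a smaller constant $c'$, or a larger exponent $a$ under standard DDH, Theorem 3 now gives error at least $1/16-o(1)$ on a test point from $\mathcal D$. On a test point from the perturbed distribution, the error is at least $e^{-2\eta}(1/16-o(1))>1/17$. Averaging over $w$ completes the proof. ∎
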